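# On the Rank of Overlapping Architectures: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolutional layer is overlapping when its windows are wider than its stride. Sharir and Shashua measured the benefit of overlaps in Convolutional Arithmetic Circuits (ConvACs). They showed that, for almost all parameters, the matricized grid tensor of such a network has rank exponential in a quantity determined by its total receptive field and stride. We give a short, self-contained proof of this theorem. Writing the input as roots of unity turns product pooling into addition modulo the number of channels. A single assignment of the parameters then makes the network test one congruence per window, and the rank follows by back-substitution. The proof needs no simulation of one network by another, no tuned constants and no case analysis on strides. It also removes a factor of one half from the base of the bound.

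## 1 Introduction

The theory of expressive efficiency asks how much larger one architecture must be in order to match another. Its best-known results concern depth. For ConvACs, which are convolutional networks with linear activations and product pooling, Cohen, Sharir and Shashua (2016) showed that a shallow network needs exponential size to match almost any deep one. They did so by arranging a tensor associated with the network as a matrix and bounding its rank.

Sharir and Shashua (2018) applied this method to overlaps. Their main result, Theorem 1 of that paper, bounds the rank from below as soon as some layer sees more than half the width of the input. Their proof has two stages:

1. They treat one very wide layer that pairs distant inputs. This takes tuned constants, and separate calculations according to whether the stride divides the distance within a pair.
2. They simulate the wide layer by narrow ones. One bank of channels stays in place while a second bank is shifted towards it, which costs half of the channels.

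Much of this work serves to isolate two inputs from everything between them. **Is it necessary to isolate them?**

We show that it is not. In our construction, every channel of the lower layers multiplies consecutive entries of the same channel below it. When the inputs are roots of unity, each resulting product encodes a linear form in the indices along a segment of the input. The interior coefficients of this form never have to be computed. We use only that the two end coefficients equal 1, and that different segments have different left ends and different right ends.

This proves the theorem with the same exponent and a base that is up to twice as large. Like the original proof, ours uses a layer above the wide one. Without such a layer the printed statement can fail, and app. A determines exactly when it does.

## 2 Overlapping Convolutional Arithmetic Circuits

We use the model of Sharir and Shashua (2018), with positions and channels numbered from 0. The input is an $H\times H$ array of patches $\mathbf x_{p,q}\in\mathbb R^s$, where $H$ is even. Fixed functions $f_0,\dots,f_{M-1}$ give the *representation layer*
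$$Y^{(0)}(p,q)=\big(f_0(\mathbf x_{p,q}),\dots,f_{M-1}(\mathbf x_{p,q})\big).$$

It is followed by $L$ *Generalized Convolutional* (GC) layers. Layer $l$ has stride $S^{(l)}$, local receptive field $R^{(l)}\ge S^{(l)}$ and $D^{(l)}$ channels. Its grid has side $H^{(l)}=H^{(l-1)}/S^{(l)}$, where $H^{(0)}=H$. At a position $(u,v)$ of this grid, channel $c$ computes
$$Y^{(l)}_c(u,v)=\prod_{0\le j,i<R^{(l)}}\Big(b^{(l,c)}_{ji}+\mathbf w^{(l,c)}_{ji}\cdot Y^{(l-1)}\big(uS^{(l)}+j,\;vS^{(l)}+i\big)\Big).\tag{1}$$
Every $Y^{(l)}$, including $Y^{(0)}$, is zero outside its grid. The last grid has side 1, and its channel $y$ is the score function $h_y$.

The weights and biases in eq. 1 are the *parameters*. We *switch off* a factor by giving it weight $\mathbf 0$ and bias 1.

Our lower bounds also hold when $H^{(l-1)}/S^{(l)}$ is not an integer and is rounded up (app. B.2). They hold for unshared parameters as well, since each rests on one assignment, and a shared assignment is also an unshared one.

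## 3 Analyzing Rank Through Grid Tensors

### 3.1 Preliminaries

Fix *template vectors* $\mathbf x^{(0)},\dots,\mathbf x^{(M-1)}$ for which the matrix $F_{a,m}=f_m(\mathbf x^{(a)})$ is non-singular. A *labeling* $d$ gives each cell $(p,q)$ of the input a label $d(p,q)\in\{0,\dots,M-1\}$. The *grid tensor* $\mathcal A(h_y)$ has one entry $\mathcal A(h_y)_d$ per labeling, namely the value of $h_y$ at $\mathbf x_{p,q}=\mathbf x^{(d(p,q))}$ (Cohen and Shashua, 2016).

Let $(P,Q)$ split the cells into the left and right halves, or into the top and bottom halves. The *matricization* $[\![\mathcal A(h_y)]\!]_{P,Q}$ holds the entries of the grid tensor, with rows indexed by labelings of $P$ and columns by labelings of $Q$.

### 3.2 Bounding the Rank via a Single Minor

For non-overlapping ConvACs, the rank of this matrix is limited by the number of channels near the output (Cohen and Shashua, 2017). This is why lower bounds on it are of interest, although we will not use that result. We need only the following standard fact, which we state for complex parameters.

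**Lemma 1.** *If a $k\times k$ minor of $[\![\mathcal A(h_y)]\!]_{P,Q}$ is non-zero for some complex assignment of the parameters, then the rank is at least $k$ for all real assignments outside a set of Lebesgue measure zero.*

*Proof.* By eq. 1, the minor is a polynomial in the parameters with real coefficients. It is non-zero at a complex point, so it is not the zero polynomial. The real zero set of a non-zero polynomial has measure zero, by Fubini's theorem and induction on the number of variables. ∎

## 4 The Rank of Overlapping Architectures

### 4.1 The Overlapping Degree of a Network

The *total stride* of layer $l$ is $T_S^{(l)}=S^{(1)}\cdots S^{(l)}$. We abbreviate it to $\sigma_l$, with $\sigma_0=1$. Fix a layer $K$. For integer window widths $t=(t_1,\dots,t_K)$ with $1\le t_l\le R^{(l)}$, put
$$r(t)=1+\sum_{l=1}^K(t_l-1)\,\sigma_{l-1}=t_K\,\sigma_{K-1}+\sum_{l=1}^{K-1}\big(t_l-S^{(l)}\big)\,\sigma_{l-1}.$$
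The second expression is the one used by Sharir and Shashua. The two agree because $S^{(l)}\sigma_{l-1}=\sigma_l$.

The *total receptive field* is $T_R^{(K)}=r(R^{(1)},\dots,R^{(K)})$. The *$\alpha$-minimal total receptive field* $T_R^{(K,\alpha)}$ is the least value of $r(t)$ exceeding $\alpha$, subject to $S^{(l)}\le t_l\le R^{(l)}$ for all $l\le K$.

Given $t$, associate with each position $(u,v)$ of layer $K$ the horizontal run of cells
$$(u\sigma_K,\;v\sigma_K),\ \dots,\ (u\sigma_K,\;v\sigma_K+r(t)-1).$$
We call the run a *segment* if it lies entirely inside the input. A segment is *crossing* if it meets both the left and the right half. Let $n(t)$ be the number of crossing segments.

### 4.2 Main Results

**Theorem 1.** *Fix template vectors with $F$ non-singular and a layer $1\le K<L$, and let $D=\min\{M,D^{(1)},\dots,D^{(K)}\}$. For all parameters outside a set of measure zero, the following hold for every $y$ and for both the left-right and the top-bottom partitions.*

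*(a) For every $t$ with $1\le t_l\le R^{(l)}$, the rank of $[\![\mathcal A(h_y)]\!]_{P,Q}$ is at least $D^{n(t)}$.*

*(b) In particular, if $T_R^{(K)}>H/2$, then*
$$\operatorname{rank}[\![\mathcal A(h_y)]\!]_{P,Q}\ \ge\ D^{\left\lfloor\frac{H-T_R^{(K,H/2)}}{T_S^{(K)}}+1\right\rfloor\cdot\left\lceil\frac{H}{T_S^{(K)}}\right\rceil},\tag{2}$$
*and the exponent is non-negative.*

*Proof sketch.* Let $\omega=e^{2\pi\mathrm i/D}$, and let channel $c$ read the label $a$ as $\omega^{ca}$. If the first $K$ layers multiply within each channel, then channel $c$ holds $\omega^{c\ell}$ above each segment, where $\ell$ is a linear form in the labels of that segment. Summing over $c$ and adding 1 gives $1+D\cdot\mathbf 1[\ell\equiv0 \bmod D]$, and the upper layers multiply these numbers. For the crossing segments, the left and right parts of the forms can be given any values through the labels at their ends. So, up to a scaling of rows and columns, the matricization contains $(J+DI)^{\otimes n(t)}$, where $J$ is the $D\times D$ all-ones matrix. This matrix is invertible, and lemma 1 applies. The complete proof is in app. B.1. ∎

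Sharir and Shashua state eq. 2 with the base
$$D_0=\min\Big\{M,\;D^{(K)},\;\tfrac12\min_{l\le K}D^{(l)}\Big\}.$$
Since $D_0\le D$, part (b) contains their bound, including when $D_0$ is not an integer.

We illustrate the theorem with two kinds of architecture. Suppose the first $K<L$ layers have stride 1, at least $M$ channels each, and $T_R^{(K)}>H/2$. Then $T_R^{(K,H/2)}=H/2+1$, and eq. 2 gives $M^{H^2/2}$, which is full rank. The base $D_0$ gives this only with $2M$ channels.

At the other extreme, suppose that $L\ge2$ and that the first layer has stride 1 and a small $B\times B$ window, with $B\le H/2+1$. Each row then has $B-1$ crossing segments of length $B$. Part (a) gives the bound $\min\{M,D^{(1)}\}^{(B-1)H}$, whatever layers follow. An exponent of this order was obtained by Levine et al. (2019, Supplemental Theorem 3).

## 5 Discussion

The rank bound for overlapping networks comes down to a count: each segment that crosses the cut contributes a factor of $D$. Three choices keep the proof short. Roots of unity let the network multiply everything along a segment, so nothing has to be routed or simulated. A bias of 1 makes every run that extends into the zero padding contribute exactly 1, so there are no constants to tune. Passing to a submatrix makes it irrelevant whether the end of one run is the start of another, which was the source of the case distinction in the original proof.

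The closest earlier work is Sharir and Shashua (2018). From it we keep the use of $F^{-1}$ in the first layer, the switching off of factors, the sum over channels followed by a global product, and the aim of reaching a Kronecker product. The passage from one assignment to almost all of them appears already in Cohen, Sharir and Shashua (2016) and Sharir et al. (2016). Levine et al. (2019) sketch how the original pairing construction extends to smaller receptive fields, which anticipates the idea of part (a). We know of no other proof of the theorem.

Our two further ingredients are familiar in other fields. Enforcing a parity constraint by summing over a hidden variable is standard in neural representations of stabilizer states; see for example Lu, Gao and Duan (2019). Counting, at a cut, linear forms with distinct starts and distinct ends is the principle behind trellis-oriented generator matrices in coding theory (Forney, 1988; Kschischang and Sorokine, 1995). Our contribution is the observation that a stack of overlapping product layers produces such a system of forms automatically.

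The argument relies on product pooling and on polynomial dependence on the parameters. It does not address networks with ReLU activations.

## A Comparison to the Original Statement

Theorem 1 makes explicit two conventions that the original proof uses tacitly. We show here that neither can simply be dropped. The proof of theorem 1 does not depend on this appendix.

**The last layer.** The printed statement allows $K=L$. In that case $T_S^{(L)}=T_R^{(L,H/2)}=H$, so the claimed bound is $D_0$. The following proposition settles this case.

**Proposition 1.** *Let $\sigma=T_S^{(L-1)}$ and $\rho=T_R^{(L-1)}$, both taken to be 1 if $L=1$. If some integer $v\ge0$ satisfies $v\sigma<H/2<v\sigma+\rho$, then for almost all parameters the rank is at least $\min\{M,D^{(1)},\dots,D^{(L-1)}\}\ge D_0$. Otherwise the rank is at most 1 for all parameters.*

The proof is in app. B.3. In the second alternative, the printed bound is false whenever $D_0>1$. An example is $L=1$, $H=R^{(1)}=S^{(1)}=M=2$ and $D^{(1)}=4$. A bound of at most 1 always holds almost everywhere, by lemma 1, because switching off every factor gives $h_y=1$. Thus we obtain the printed bound for every architecture for which it is true.

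**The null set.** The templates are fixed before the null set is chosen, and no single null set works for all templates. To see this, take $M=1$, $f_0(x)=x$ and $H=R^{(1)}=S^{(1)}=D^{(1)}=2$, followed by one $1\times1$ layer. With the template $x$, the grid tensor is the single number $h_y(x,x,x,x)$, and the bound for $K=1$ says that this number is non-zero. Some parameters give $h_y(x,x,x,x)=x^4-1$. All nearby parameters give a polynomial with a root near 1. Taking that root as the template makes the rank 0, although $F\ne0$.

## B Deferred Proofs

### B.1 Proof of Theorem 1

Transposing the input and all the windows exchanges the two partitions and permutes the parameters, so we may take $P$ to be the left half. A finite union of null sets is null, so we may also fix $y$ and $t$. Write $\sigma=\sigma_K$, $r=r(t)$, $n=n(t)$ and $\omega=e^{2\pi\mathrm i/D}$. All congruences are modulo $D$.

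By lemma 1, part (a) follows from one complex assignment with a non-zero minor of order $D^n$. Every factor not mentioned below is switched off.

**Step 1: the lower layers.** Since $F$ is invertible, for each $0\le c<D$ there is $\mathbf z_c\in\mathbb C^M$ with $(F\mathbf z_c)_a=\omega^{ca}$ for all $a$. Put $Z^{(0)}_c=\mathbf z_c\cdot Y^{(0)}$. This equals $\omega^{c\,d(p,q)}$ at a cell $(p,q)$ of the input, and 0 outside the input. For $1\le l\le K$, put $Z^{(l)}_c=Y^{(l)}_c$.

In channel $c$ of layer $l\le K$, keep the first $t_l$ factors in the top row of the window. Give them bias 0, and give them weight $\mathbf z_c$ if $l=1$ and the $c$-th unit vector if $l>1$. Then
$$Z^{(l)}_c(u,v)=\prod_{k=0}^{t_l-1}Z^{(l-1)}_c\big(uS^{(l)},\;vS^{(l)}+k\big).$$
This holds for all $u,v\ge0$: outside the grid of layer $l$, both the left side and the factor $k=0$ vanish. Unrolling the recursion gives
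$$Y^{(K)}_c(u,v)=\prod_{k_1=0}^{t_1-1}\cdots\prod_{k_K=0}^{t_K-1}Z^{(0)}_c\Big(u\sigma,\;v\sigma+\sum_{l=1}^Kk_l\,\sigma_{l-1}\Big).$$

The offsets $\sum_l k_l\sigma_{l-1}$ lie between $0$ and $r-1$, and each of these two extremes occurs exactly once. So if the run at $(u,v)$ leaves the input, then $Y^{(K)}_c(u,v)=0$. If the run is a segment $e$, then
$$Y^{(K)}_c(u,v)=\omega^{c\,\ell_e(d)}.$$
Here $\ell_e(d)$ is an integer combination of the labels in $e$. It does not depend on $c$, and *the labels at the two ends of $e$ have coefficient 1*.

**Step 2: the upper layers.** In every channel of each layer $l>K$, keep the factors in the top-left $S^{(l)}\times S^{(l)}$ block of the window. Make each of these factors $1+\sum_{c<D}Y^{(K)}_c$ if $l=K+1$, and $Y^{(l-1)}_0$ if $l>K+1$.

The blocks tile each grid, so $h_y$ is the product of $1+\sum_{c<D}Y^{(K)}_c(u,v)$ over all positions of layer $K$. Since $\sum_{c<D}\omega^{c\ell}=D\cdot\mathbf 1[\ell\equiv0]$, we obtain
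$$\mathcal A(h_y)_d=\prod_{\text{segments }e}\Big(1+D\cdot\mathbf 1[\ell_e(d)\equiv0]\Big).\tag{3}$$

**Step 3: the minor.** For each crossing segment $e$, split $\ell_e=\ell_e^P+\ell_e^Q$ into its terms from the two halves. Let $\alpha\in(\mathbb Z/D\mathbb Z)^n$ be indexed by the crossing segments. We claim that some labeling of $P$ satisfies $\ell^P_e\equiv\alpha_e$ for all of them.

Start with all labels equal to 0, and go through the crossing segments of each row from right to left. The left end of the current segment $e$ lies in $P$, has coefficient 1 in $\ell_e^P$, and belongs to no segment treated earlier. So we can choose its label in $\{0,\dots,D-1\}$ to make $\ell^P_e\equiv\alpha_e$, without disturbing the earlier congruences. This label is allowed because $D\le M$.

In the same way, using right ends and going from left to right, we find for each $\beta\in(\mathbb Z/D\mathbb Z)^n$ a labeling of $Q$ with $\ell^Q_e\equiv-\beta_e$ for all crossing $e$.

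Take the rows and columns given by these labelings. In eq. 3, a non-crossing segment contributes a positive factor that depends only on the row or only on the column. After dividing out these factors, the entry at $(\alpha,\beta)$ is
$$\prod_{\text{crossing }e}\big(1+D\cdot\mathbf 1[\alpha_e=\beta_e]\big).$$
This is the matrix $(J+DI)^{\otimes n}$, where $J$ is the $D\times D$ all-ones matrix. It is invertible because $J+DI$ is positive definite. This proves (a).

**Step 4: the count.** For (b), choose $t$ attaining $r=T_R^{(K,H/2)}$. Either $t_l=S^{(l)}$ for all $l$, and then $r=\sigma$, or some $t_l$ can be lowered by 1, and then minimality gives $r-\sigma_{l-1}\le H/2$. In both cases $r\le H/2+\sigma$, so $\lfloor (H-r)/\sigma+1\rfloor\ge0$.

The segments correspond to the pairs $u,v\ge0$ with $u\sigma<H$ and $v\sigma+r\le H$. Hence their number is $\lceil H/\sigma\rceil\cdot\lfloor (H-r)/\sigma+1\rfloor$. Each has length $r>H/2$, so each is crossing, and (a) gives eq. 2. ∎

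### B.2 Strides That Do Not Divide the Grid

Suppose instead that $H^{(l)}=\lceil H^{(l-1)}/S^{(l)}\rceil$. Only step 2 is affected, since a block may now contain padded cells. Replace its factors by $\lambda\big(1+\sum_{c<D}Y^{(K)}_c\big)$ in layer $K+1$, and by $1+Y^{(l-1)}_0$ in the later layers. A padded cell then contributes $\lambda$ in layer $K+1$ and 1 afterwards.

By induction on the layer, every unit above layer $K$ is a polynomial in $\lambda$ whose degree is positive and independent of $d$. Its leading coefficient is the product of $1+\sum_{c<D}Y^{(K)}_c(u,v)$ over the positions pooled into it. The leading coefficient of $\mathcal A(h_y)_d$ is therefore the right side of eq. 3. The minor of step 3 is then a polynomial in $\lambda$ whose leading coefficient is the non-zero determinant found there. Some value of $\lambda$ makes it non-zero, and lemma 1 applies.

Rounding adds nothing new when $K=L$. Either $T_S^{(L)}=H$ and no rounding occurs, or $T_S^{(L)}>H$ and the exponent in eq. 2 is 0. ∎

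### B.3 Proof of Proposition 1

By symmetry, consider the left-right partition. A unit at position $(u,v)$ of layer $L-1$ depends only on the input columns $v\sigma,\dots,v\sigma+\rho-1$. If no $v$ satisfies the condition, then each such unit depends on one half of the input only. By eq. 1, $h_y$ is then a function of the left half times a function of the right half, and the rank is at most 1.

Suppose now that $v$ satisfies the condition, which forces $L\ge2$. By theorem 1(a) with $K=L-1$, it suffices to find $t$ with $n(t)\ge1$.

If $S^{(L)}=1$, take $t_l=S^{(l)}$ for all $l$. Then $r(t)=H$, and the top row of the input is a crossing segment.

If $S^{(L)}\ge2$, then $\sigma\le H/2$. Raise the widths from $t_l=1$ to $t_l=R^{(l)}$, one unit at a time. The right end of the run at $(0,v)$ starts in column $v\sigma<H/2$, finishes in column $v\sigma+\rho-1\ge H/2$, and moves by at most $\sigma\le H/2$ at each step. At some stage it therefore lies in the right half of the input, and the run is then a crossing segment. ∎
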